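# Estimating the Size of a Class in Active Learning with Smooth Decision Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of labels that an active learner needs to locate a smooth decision boundary is known. We ask how many it needs to learn only the proportion of the population on each side, and we determine the minimax rate up to constants. This rate is always polynomially faster than the one that follows from locating the boundary, and it has a phase transition. For uniform data and noise exponent $\kappa<2$, it is faster than $n^{-1/2}$ and improves with smoothness. For $\kappa\ge 2$ it depends on neither smoothness nor dimension, and at $\kappa=2$ it equals $n^{-1/2}\log n$.

We also give a parameter-free strategy that attains these rates up to logarithmic factors and returns a confidence interval valid for every distribution. Passive learners have no comparable shortcut: their optimal exponent is that of a plug-in estimator.

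## 1 Introduction

An active learner chooses the points at which labels are requested, and can therefore concentrate its budget near the decision boundary. Castro and Nowak [4] quantified the gain for boundary fragments, where the boundary is the graph of an $\alpha$-smooth function $g^*$ on $[0,1]^{d-1}$ and the label noise is governed by an exponent $\kappa$. Write $\rho=(d-1)/\alpha$. With $n$ labels, $g^*$ can be located to within $n^{-1/(\rho+2\kappa-2)}$, up to logarithmic factors. Locatelli, Carpentier and Kpotufe [12] obtained this accuracy without knowing $\alpha$ or $\kappa$. They also separated the noise near the boundary from the amount of data lying there.

Often the quantity of interest is the size of a class: the fraction of patients who are more likely than not to respond to a treatment, or the fraction of items that most annotators would reject. One can estimate the boundary and measure the region above the estimate. The guarantee for this plug-in method is the mass of a band around the boundary, and it deteriorates quickly with the dimension. Is it necessary to learn where a class is in order to learn how large it is? To our knowledge, this question has not been studied in the setting of [4, 12].

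We show that it is not necessary. For uniform data, the minimax error is of order

$$
n^{-\frac{1+\rho/2}{\rho+2\kappa-2}}\quad(1\le\kappa<2),\qquad \frac{\log n}{\sqrt n}\quad(\kappa=2),\qquad n^{-\frac1{2\kappa-2}}\quad(\kappa>2).
$$

In the standard case $\kappa=2$, where the regression function crosses $1/2$ linearly, no finite degree of smoothness of the boundary yields the parametric rate. We prove the corresponding trichotomy for general marginals, and we determine the optimal exponent for passive learning.

**Ideas from related work.** Approximating a smooth function and integrating the residual by Monte Carlo goes back to Bakhvalov [1]. Korostelev and Tsybakov [9] similarly correct a preliminary estimate of the area of a boundary fragment, under passive sampling and a specified noise model. Both methods rely on unbiased observations of the residual. Here only a lower bound on the strength of the labels is known, so averaging labels does not provide such observations.

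The missing step is related to nested simulation, where one estimates the probability that a conditional mean is positive. Building on Broadie, Du and Moallemi [3], Giles and Haji-Ali [5] reach accuracy $\varepsilon$ with $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ samples when the normalized conditional mean has a bounded density near zero. Our upper bound in the critical case is in substance theirs, and the slow case is a direct extension. Lee and Valiant [10] give matching bounds for counting the positive coins in a population whose biases are bounded away from zero.

These works use no geometry. To obtain the fast rates, we combine a randomized version of their tests with an estimate of the boundary. The geometry also makes lower bounds harder, because a learner can search along lines and transfer what it finds to nearby points. We handle this with an information inequality for a threshold specified at many scales (Lemma 2), whose constant does not depend on the number of scales.

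## 2 Setting

### 2.1 The Active Learning Setting

**The size of a class.** Let $d\ge2$, and let $(X,Y)$ take values in $[0,1]^d\times\{0,1\}$. We write $x=(\tilde x,x_d)$, $\eta(x)=\mathbb E[Y\mid X=x]$ and $f^*=\mathbf 1\{\eta\ge1/2\}$. The target is

$$\pi^*=\mathbb P_X(f^*=1).$$

The marginal $\mathbb P_X$ is known to the learner, which models unlimited unlabeled data. When $\mathbb P_X$ is uniform, $\pi^*$ is a volume.

**Sampling.** An active strategy requests at most $n$ labels, at points that it chooses sequentially and possibly at random. Each request at $x$ returns a fresh Bernoulli$(\eta(x))$ variable. A passive strategy receives $n$ independent copies of $(X,Y)$.

### 2.2 The Nonparametric Setting

**Definition 1 (Hölder class).** Let $k(a)$ be the largest integer strictly below $a$. The class $\Sigma(\lambda,\alpha)$ consists of the $k(\alpha)$ times continuously differentiable functions $g:[0,1]^{d-1}\to[0,1]$ with the following property. For all $0<a\le\alpha$ and all $\tilde x,\tilde y$, the Taylor polynomial of degree $k(a)$ at $\tilde y$ approximates $g(\tilde x)$ to within $\lambda\|\tilde x-\tilde y\|_\infty^a$.

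**Assumption 1 (Smooth boundary).** $\{\eta\ge1/2\}=\{x_d\ge g^*(\tilde x)\}$ for some $g^*\in\Sigma(\lambda,\alpha)$.

Throughout, we use the notation

$$u(x)=x_d-g^*(\tilde x),\qquad \mu(x)=|2\eta(x)-1|,\qquad \beta=\kappa-1,\qquad \rho=\frac{d-1}{\alpha}.$$

**Assumption 2 (Geometric noise).** For some $\kappa\ge1$ and all $x$, we have $\mu(x)\ge 2c\,|u(x)|^{\beta}$.

**Assumption 3 (Margin).** For some $\gamma>0$ and all $\Delta>0$, we have $\mathbb P_X(|u|\le\Delta)\le C_0\Delta^\gamma$.

The first two assumptions are those of [12]. The third is their soft margin condition.

**Definition 2.** Fix $\lambda\ge1$, $c\in(0,1/4]$ and $C_0\ge2^\gamma$. We write $\mathcal P(\alpha,\kappa,\gamma)$ for the set of problems $(\mathbb P_X,\eta)$ that satisfy Assumptions 1–3.

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d,\alpha,\kappa,\gamma,\lambda,c,C_0$. The symbol $\tilde O$ also hides powers of $\log n$.

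## 3 Main Results

Let $\Delta_n=n^{-1/(\rho+2\beta)}$ be the rate for locating the boundary, so that the plug-in guarantee is $\tilde O(\Delta_n^\gamma)$. The rate for estimating $\pi^*$ will be

$$
r_n=\begin{cases}\Delta_n^{\gamma+\rho/2}=n^{-1/2}\Delta_n^{\gamma-\beta}&\text{if }\gamma>\beta,\\[2pt] n^{-1/2}\log n&\text{if }\gamma=\beta,\\[2pt] n^{-\gamma/(2\beta)}&\text{if }\gamma<\beta.\end{cases}
$$

### 3.1 Adaptive Algorithm

The adaptive strategy starts from a pilot estimate of the boundary, supplied by [12, Theorem 1]. That theorem gives a strategy with inputs $(n,\delta,\lambda')$ and the following guarantee. If Assumptions 1 and 2 hold with $\lambda\le\lambda'$ and $1/\lfloor\log n\rfloor\le\alpha\le\lfloor\log n\rfloor$, then with probability at least $1-2\delta$ its output satisfies

$$
\|\hat g-g^*\|_\infty\lesssim(\lambda')^{\rho/(\rho+2\beta)}\left(\frac{\log^3(n/\delta)}{n}\right)^{1/(\rho+2\beta)}.\tag{1}
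$$

The exact power of the logarithm will play no role.

We cut the space into layers according to the distance to the pilot, and correct the plug-in estimate on each layer. The correction is computed by Algorithm 2 of Section 4.1. With high probability it is exactly zero on the layers that the pilot classifies without error, so the strategy does not need to know which layers these are.

> **Algorithm 1: Adaptive estimation of $\pi^*$**
>
> **Input:** $n$. Set $\delta=n^{-\log n}$ and $\ell=\lceil\log(n/\delta)\rceil$. Let $J\ge0$ be the largest integer with $2\ell^2(J+1)4^J\le n/2$.
>
> 1. Run the strategy of [12] with inputs $(\lfloor n/2\rfloor,\delta,\log n)$. Let $\hat g$ be its output, clipped to $[0,1]$, and let $\hat f(x)=\mathbf 1\{x_d\ge\hat g(\tilde x)\}$.
> 2. Let $A_k=\{2^{-k}<|x_d-\hat g(\tilde x)|\le2^{1-k}\}$ for $1\le k<\ell$, and let $A_\ell=\{|x_d-\hat g(\tilde x)|\le2^{1-\ell}\}$.
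> 3. For each $k$, run Algorithm 2 with inputs $(A_k,\hat f,J,\ell)$, and receive $\hat D_k$ and $W_k$.
>
> **Output:** the estimate $\hat\pi=\mathbb P_X(\hat f=1)+\sum_k\hat D_k$, clipped to $[0,1]$, and the radius $\hat W=\min(1,\sum_kW_k)$.

**Definition 3 (Valid interval).** A strategy that returns $(\hat\pi,\hat W)$ is *$\delta$-valid* if $\mathbb P(|\hat\pi-\pi^*|\le\hat W)\ge1-\delta$ for every $(\mathbb P_X,\eta)$, whether or not Assumptions 1–3 hold.

The adaptive boundary estimate of [12] is accurate, but it does not report its own accuracy. For the size of a class, both are possible.

### 3.2 Rates

**Theorem 1 (Adaptive upper bound).** *For $n$ larger than an absolute constant, Algorithm 1 uses at most $n$ labels and is $n^{-\log n}$-valid. For all $\alpha,\gamma>0$ and $\kappa\ge1$, uniformly over $\mathcal P(\alpha,\kappa,\gamma)$,*

$$\mathbb E|\hat\pi-\pi^*|=\tilde O(r_n),\qquad \mathbb E\hat W=\tilde O\!\left(r_n+\frac1n\right).$$

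The term $1/n$ is unavoidable for any $1/8$-valid strategy when $\mathbb P_X$ has no atoms. To see this, split the larger class into $4n$ pieces of equal mass. One of them is queried with probability at most $1/4$, and changing its class moves $\pi^*$ by at least $1/(8n)$. The interval must contain both values with probability at least $1/2$.

When the parameters are known, the extra logarithmic factors can be removed.

**Theorem 2 (Sharp upper bound).** *For each class $\mathcal P(\alpha,\kappa,\gamma)$ there is a constant $C$ with the following property. For $\delta\in(0,1/2]$ and $n\ge C\log(1/\delta)$, there is a strategy that uses at most $n$ labels and satisfies, on every problem in the class,*

$$\mathbb P\left(|\hat\pi-\pi^*|\le C\,r_{n/\log(1/\delta)}\right)\ge1-\delta .$$

**Example 1 (Uniform marginal).** Here $\gamma=1$, and $r_n$ is the rate displayed in the introduction. For $\kappa=1$ it equals $n^{-1/2-\alpha/(d-1)}$. This is Bakhvalov's rate for randomized integration of $g^*$ from $n$ exact values, although each of our queries returns only one noisy bit.

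**Example 2 (The exponent $\kappa'$).** In [12] it is assumed that $\int_{|u|\le\Delta}\mu\,d\mathbb P_X\le C\Delta^{\kappa'}$ for small $\Delta$. Suppose that $\kappa'>\kappa-1$ and that the boundary itself has no mass. Summing over dyadic bands gives Assumption 3 with $\gamma=\kappa'-\kappa+1$. The transition therefore occurs at $\kappa'=2(\kappa-1)$, a value that plays no special role for the excess risk.

The next result shows that $r_n$ is optimal, including the logarithm in the critical case.

**Theorem 3 (Active lower bound).** *For each class $\mathcal P(\alpha,\kappa,\gamma)$ there is $c_0>0$ such that, for $n$ large enough, every active strategy satisfies*

$$\sup_{\mathcal P(\alpha,\kappa,\gamma)}\mathbb P\left(|\hat\pi-\pi^*|\ge c_0r_n\right)\ge\frac14 .$$

*The supremum may be restricted to problems in which $\eta$ is nondecreasing in $x_d$ and $|\eta-1/2|\le3^\beta c|u|^\beta$. If $\gamma=1$, it may also be restricted to the uniform marginal.*

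The bound thus holds in the two-sided model of [4]. For $\kappa=2$, the regression functions in the proof have slope between $c$ and $3c$ along every vertical line.

Finally, the improvement over the plug-in method requires active sampling.

**Theorem 4 (Passive learning).** *Let $\vartheta=\gamma/(\gamma+\rho+2\beta)$. For every $\varepsilon>0$ and $n$ large enough, every passive strategy satisfies*

$$\sup_{\mathcal P(\alpha,\kappa,\gamma)}\mathbb P\left(|\hat\pi-\pi^*|\ge n^{-\vartheta-\varepsilon}\right)\ge\frac14 ,$$

*and the marginal may be taken uniform if $\gamma=1$. Conversely, there is a passive classifier $\hat f$ such that $\mathbb P_X(\hat f\ne f^*)\lesssim n^{-\vartheta}$ with probability tending to one, uniformly over the class. Its plug-in estimate therefore has the optimal exponent.*

For instance, take uniform data with $d=3$, $\alpha=1$ and $\kappa=1$. The passive exponent is $1/3$, the active plug-in guarantee has exponent $1/2$, and the optimal active exponent is $1$. All proofs are in the Appendix.

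## 4 Analysis

### 4.1 Correcting a Classifier on One Layer

Algorithm 2 estimates $\int_A(f^*-\hat f)\,d\mathbb P_X$. It tests many points cheaply, draws a smaller sample from those that remain undecided, and tests that sample more carefully. The weights are carried from level to level as in multilevel splitting [6].

> **Algorithm 2: Correction on a set**
>
> **Input:** $A,\hat f,J,\ell$. Let $\nu_0$ be the restriction of $\mathbb P_X$ to $A$, and let $\hat D=0$.
>
> For $j=0,\dots,J$:
>
> 1. Let $M_j$ be the total mass of $\nu_j$, and let $n_j=4^{J-j}$. Draw $n_j$ independent points from $\nu_j/M_j$, each with weight $M_j/n_j$. If $M_j=0$, draw none.
> 2. For each draw, request $2\ell4^j$ labels and average $2Y-1$. Declare the label $1$ if the average exceeds $2^{-j}$, and $0$ if it is below $-2^{-j}$.
> 3. For each draw $x$ with a declared label $y$, add $(y-\hat f(x))M_j/n_j$ to $\hat D$. Let $\nu_{j+1}$ be the measure formed by the other draws and their weights.
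>
> Set $W'=3\sqrt\ell\sum_{j\le J}M_j/\sqrt{n_j}$ and $W''=3\ell^2\sum_{j\le J}M_j/n_j$.
>
> **Output:** $\hat D$ and $W$, where $W=\min(W',W'')$ if every declared label agrees with $\hat f$, and $W=W'$ otherwise.

**Proposition 1.** *Let $\ell\ge J+2$ and $\psi=\min(1,2^{-J}/\mu)$. For any $(\mathbb P_X,\eta)$, Algorithm 2 uses at most $2\ell(J+1)4^J$ labels. There is an event $\xi$ of probability at least $1-6\cdot4^Je^{-\ell}$ such that:*

*(a) on $\xi$, $\ |\hat D-\int_A(f^*-\hat f)\,d\mathbb P_X|\le W$;*

*(b) $\mathbb E[W\mathbf 1_\xi]\le24\sqrt\ell\int_A\psi\,d\mathbb P_X$;*

*(c) if $\hat f=f^*$ on $A$, then $\hat D=0$ on $\xi$ and $\mathbb E[W\mathbf 1_\xi]\le64\ell^2\int_A\psi^2\,d\mathbb P_X$.*

### 4.2 Subroutines Without Logarithmic Loss

Theorem 2 cannot afford to make every test correct with high probability. We use instead a nearly unbiased estimate of $f^*(x)$. It combines the adaptive sample sizes of [5] with the randomized telescoping sum of Rhee and Glynn [13].

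> **Algorithm 3: Estimating the label of one point**
>
> **Input:** a point $x$, an integer $t\ge1$, and $J\in\{0,1,\dots,\infty\}$. Draw $U$ uniformly from $[0,1]$, and set $p_0=1$.
>
> For $j=0,\dots,J$, as long as $U\le p_j$:
>
> 1. Request $4^jt$ labels at $x$. Let $Z_j=(4^jt)^{-1/2}\sum(2Y-1)$ and $s_j=\mathbf 1\{Z_j\ge0\}$.
> 2. Set $p_{j+1}=\min\{p_j,\ 2^{-j-1}(1+|Z_j|)^{-2}\}$.
>
> **Output:** $\hat y=s_0+\sum_{j=1}^J(s_j-s_{j-1})\mathbf 1\{U\le p_j\}/p_j$.

**Proposition 2.** *Suppose that $b=\sqrt t\,\mu(x)>0$, and let $B=\min(2^J,1/b)$. Let $T$ be the number of labels used. For an absolute constant $C$,*

$$|\mathbb E\hat y-f^*(x)|\le2^{-J}B,\qquad \mathbb E(\hat y-f^*(x))^2\le CBe^{-b^2/32},\qquad \mathbb ET\le Ct(1+B).$$

*In particular, $\hat y$ is unbiased when $J=\infty$.*

We also need a pilot without logarithmic loss. Pointwise moment bounds are enough. They follow from a coarse-to-fine version of the line search and interpolation scheme of [4]; see [8] for earlier sequential designs for boundary fragments.

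**Proposition 3.** *Fix $q\ge1$. Under Assumptions 1 and 2 with known parameters, there is a strategy that uses $\lesssim n$ labels and returns $\hat g$ with*

$$\sup_{\tilde x}\ \mathbb E|\hat g(\tilde x)-g^*(\tilde x)|^q\lesssim\Delta_n^q .$$

*Here the constants may also depend on $q$.*

### 4.3 Remarks on the Subroutines

Deciding the label of a point takes about $\mu^{-2}$ requests. With $t=1$, Algorithm 3 instead spends about $\mu^{-1}$ requests on average and incurs a variance of about $\mu^{-1}$. The error on a region is then governed by the integral of

$$\varphi_n(x)=\min\left\{1,\frac1{\sqrt n\,\mu(x)}\right\}.$$

The same integral appears in Proposition 1.

**Lemma 1.** *Under Assumptions 2 and 3, if $\gamma>\beta$ then $\int_{|u|\le\Delta}\varphi_n\,d\mathbb P_X\lesssim n^{-1/2}\Delta^{\gamma-\beta}$ for all $\Delta>0$. If $\gamma\le\beta$, then $\int\varphi_n\,d\mathbb P_X\lesssim r_n$.*

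*Proof.* The set $\{u=0\}$ has no mass. For $i\ge0$, the band $2^{-i-1}<|u|\le2^{-i}$ contributes $\lesssim2^{-i\gamma}\min(1,2^{i\beta}/\sqrt n)$. Sum over the relevant $i$. ∎

This explains the three regimes. If $\gamma>\beta$, the widest bands dominate, and a pilot removes all those wider than $\Delta_n$. If $\gamma<\beta$, the dominant band has width $n^{-1/(2\beta)}$, far below the resolution of the pilot. If $\gamma=\beta$, each of the $\asymp\log n$ scales between these two widths contributes equally.

## Conclusion

The size of a class can be learned actively at the rate $r_n$, and no faster. Smoothness of the boundary improves this rate exactly when $\gamma>\kappa-1$. Two finer questions remain open: whether adaptation must cost a logarithmic factor, and what the subpolynomial factor in the passive rate is.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Each level uses at most $2\ell4^J$ labels. Let $D=f^*-\hat f$ and $S=\{D\ne0\}$. Let $\hat\nu_j$ be the weighted empirical measure of all the draws at level $j$, and write $\nu(D)=\int D\,d\nu$.

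Let $\xi$ be the event that, for every $j\le J$, each average computed at level $j$ is within $2^{-j}$ of its expectation, and

$$|\hat\nu_j(D)-\nu_j(D)|\le M_j\sqrt{2\ell/n_j},\qquad \nu_j(S)-\hat\nu_j(S)\le\sqrt{2\nu_j(S)\,\ell M_j/n_j}.\tag{2}$$

We apply Hoeffding's inequality and the lower-tail Chernoff bound conditionally on the past. Each average fails with probability at most $2e^{-\ell}$, and (2) fails at a given level with probability at most $3e^{-\ell}$. There are at most $\frac43 4^J$ draws and $J+1\le4^J$ levels. Hence $\mathbb P(\xi^c)\le6\cdot4^Je^{-\ell}$.

**Part (a).** On $\xi$, every declared label equals $f^*$. Level $j$ therefore adds $\hat\nu_j(D)-\nu_{j+1}(D)$ to $\hat D$, and

$$\hat D-\nu_0(D)=\sum_{j=0}^J\big(\hat\nu_j(D)-\nu_j(D)\big)-\nu_{J+1}(D).$$

The mass of $\nu_{J+1}$ is at most $M_J$, and $n_J=1$. By (2), the right side is at most $W'$ in absolute value.

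Now suppose that all declared labels agree with $\hat f$. Then $\hat D=0$, and $\hat\nu_j(S)=\nu_{j+1}(S)$ for all $j$. Using $\sqrt{2xy}\le\frac{x}{J+2}+\frac{(J+2)y}{2}$ in (2), together with $J+2\le\ell$, we get

$$\nu_j(S)\le\Big(1+\frac1{J+1}\Big)\Big(\nu_{j+1}(S)+\frac{\ell^2M_j}{2n_j}\Big).$$

Iterating gives $|\nu_0(D)|\le\nu_0(S)\le e(1+\ell^2/2)\sum_jM_j/n_j\le W''$.

**Parts (b) and (c).** We have $\nu_{j+1}\le\hat\nu_j$, and $\hat\nu_j$ has conditional mean $\nu_j$. Hence $\mathbb E\nu_j(F)\le\mathbb P_X(A\cap F)$ for every fixed set $F$. On $\xi$, the measure $\nu_j$ is carried by $\{\mu\le2^{2-j}\}$, so

$$\mathbb E[M_j\mathbf 1_\xi]\le\mathbb P_X\big(A\cap\{\mu\le2^{2-j}\}\big).$$

If $j\le J$ and $\mu\le2^{2-j}$, then $n_j^{-1/2}\le4\psi$. The sum of $n_j^{-1/2}$ over such $j$ is thus at most $8\psi$, and the sum of $n_j^{-1}$ is at most $\frac{64}3\psi^2$. The first bound proves (b). If $\hat f=f^*$ on $A$, then on $\xi$ every declared label agrees with $\hat f$, so $\hat D=0$ and $W\le W''$. The second bound then proves (c). ∎

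### A.2 Proof of Proposition 2

Generate all the batches in advance, independently of $U$. By Hoeffding's inequality, $Z_j-\mathbb EZ_j$ is sub-Gaussian with variance proxy $1$. Also $|\mathbb EZ_j|=2^jb$. Hence

$$\mathbb P(s_j\ne f^*(x))\le e^{-4^jb^2/2}.$$

First let $J<\infty$. Averaging over $U$ gives $\mathbb E\hat y=\mathbb Es_J$. The bias bound follows from $e^{-y^2/2}\le\min(1,1/y)$.

Let $D_0=s_0-f^*(x)$, and $D_j=s_j-s_{j-1}$ for $j\ge1$. Then $\hat y-f^*(x)=\sum_jD_j\mathbf 1\{U\le p_j\}/p_j$. Since $p_j$ is nonincreasing,

$$\mathbb E_U(\hat y-f^*(x))^2=\sum_{j=0}^J\frac{D_j\,\big(D_j+2(s_J-s_j)\big)}{p_j}\le3\sum_{j=0}^J\frac{|D_j|}{p_j}.$$

We have $1/p_j\le1+\sum_{i<j}2^{i+1}(1+|Z_i|)^2$, so $\|1/p_j\|_2\le C2^j(1+2^jb)^2$. Moreover, $\mathbb P(D_j\ne0)\le2e^{-4^jb^2/8}$. By Cauchy–Schwarz,

$$\mathbb E\frac{|D_j|}{p_j}\le C2^j(1+2^jb)^2e^{-4^jb^2/16}\le C'e^{-b^2/32}\frac{2^j}{(1+2^jb)^2}.$$

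Since $\sum_{j\le J}2^j(1+2^jb)^{-2}\le4B$, the second moment bound follows.

For the cost, use $1+2^jb\le(1+|Z_j|)(1+|Z_j-\mathbb EZ_j|)$. This gives $\mathbb Ep_j\le C2^{-j}(1+2^jb)^{-2}$ for $j\ge1$. Therefore $\mathbb ET=t\sum_j4^j\mathbb Ep_j\le Ct(1+B)$.

If $J=\infty$, the algorithm stops almost surely because $p_j\le2^{-j}$. The outputs for finite $J$ converge almost surely to $\hat y$ and are bounded in $L^2$. The three bounds pass to the limit by uniform integrability, Fatou's lemma and monotone convergence, respectively. ∎

### A.3 Proof of Proposition 3

Let $i^*$ be the least integer $i\ge0$ with $2^{-i\alpha}\le\Delta_n$, and let $\epsilon_i=\lambda2^{-i\alpha}$.

**Interpolation.** On each dyadic cube $Q\subset[0,1]^{d-1}$ of side $2^{-i}$, we use tensor-product Lagrange interpolation of degree $k(\alpha)$ in each variable. The nodes are rescaled copies of one fixed grid, whose Lebesgue constant we call $\Lambda$. If the interpolated values are within $\epsilon_i$ of $g^*$, comparison with a Taylor polynomial shows that the interpolant is within $(2\Lambda+1)\epsilon_i$ of $g^*$ on $Q$. This bound equals $R\epsilon_{i+1}$, where $R=2^\alpha(2\Lambda+1)$.

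**The strategy.** Assign the polynomial $0$ to the unit cube. Its error is at most $1\le R\epsilon_1$. For $i=1,\dots,i^*$, consider each cube $Q$ of side $2^{-i}$, with parent $Q'$. At each node $\tilde x$ of $Q$, start from the vertical interval with center $P_{Q'}(\tilde x)$ and radius $R\epsilon_i$. While its length exceeds $\epsilon_i$, request

$$t_i=\lceil C(i^*-i+1)2^{2i\alpha\beta}\rceil$$

labels at each of its two trisection points. Remove the top third if at least half of these labels are $1$, and the bottom third otherwise. Points with $x_d>1$ are given the label $1$, and points with $x_d<0$ the label $0$. The number of steps is bounded by a constant.

Let $P_Q$ interpolate the midpoints of the final intervals. The output $\hat g$ equals $P_Q$ on each cube $Q$ of level $i^*$. The number of labels is

$$\lesssim\sum_{i\le i^*}(i^*-i+1)2^{i\alpha(\rho+2\beta)}\lesssim n.$$

**The error.** A step can lose $g^*(\tilde x)$ only if both trisection points lie on the same side of it. One of them is then at distance at least $\epsilon_i/3\ge2^{-i\alpha}/3$. By Assumption 2 and Hoeffding's inequality, the probability of the wrong decision is at most

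$$\exp\big(-c^2t_i(2^{-i\alpha}/3)^{2\beta}\big)\le2^{-\alpha(q+1)(i^*-i)},$$

provided that $C$ is large enough.

Fix any $\tilde x$ and follow the cubes that contain it. As long as no search in these cubes has lost its threshold, the next searches start from intervals that contain theirs. If no loss occurs, the final error is $\lesssim\Delta_n$. The first loss occurs at level $i$ with probability $\lesssim2^{-\alpha(q+1)(i^*-i)}$.

Whatever the labels, $|P_Q-P_{Q'}|\le\Lambda R\epsilon_j$ on a cube $Q$ of level $j$, because interpolation reproduces $P_{Q'}$. After a first loss at level $i$, the final error is therefore at most

$$R\epsilon_i+\Lambda R\sum_{j\ge i}\epsilon_j\lesssim2^{\alpha(i^*-i)}\Delta_n.$$

Raising this to the power $q$, multiplying by the probability and summing over $i$ proves the claim. ∎

### A.4 Proof of Theorems 1 and 2

**Theorem 1.** For large $n$, the integer $J$ exists and satisfies $J+2\le\ell$ and $4^J\ge n/(16\ell^3)$. The $\ell$ calls to Algorithm 2 use at most $n/2$ labels. Conditionally on any pilot, their events $\xi$ all hold except with probability $6\ell4^Je^{-\ell}\le ne^{-\ell}\le\delta$. The layers partition the space, so Proposition 1(a) proves validity.

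Now take a problem in $\mathcal P(\alpha,\kappa,\gamma)$ and $n$ large. By (1), with probability at least $1-2\delta$ we have $\|\hat g-g^*\|_\infty\le H$, for a deterministic $H=\tilde O(\Delta_n)$. We may assume that $H\ge\Delta_n\ge2^{1-\ell}$. The exceptional events contribute at most $3\delta=o(r_n)$ to each expectation.

Call $A_k$ *far* if $k<\ell$ and $2^{-k}\ge2H$, and *near* otherwise. The near layers lie in $\{|u|\le5H\}$. Since $\psi\le4\ell^{3/2}\varphi_n$, Proposition 1(a,b) and Lemma 1 bound their contribution to both expectations by

$$\tilde O\Big(\int_{|u|\le5H}\varphi_n\,d\mathbb P_X\Big)=\tilde O(r_n).$$

On the far layers, $\hat f=f^*$ and $|u|>\Delta_n$. By Proposition 1(c), they contribute nothing to the error. If $\gamma\le\beta$, they contribute $\tilde O(r_n)$ to the radius, by Proposition 1(b) and Lemma 1. If $\gamma>\beta$, Proposition 1(c) and a sum over dyadic bands bound this contribution by

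$$\tilde O\Big(\frac1n\int_{|u|>\Delta_n}|u|^{-2\beta}d\mathbb P_X\Big)=\tilde O\Big(\frac{1+\Delta_n^{\gamma-2\beta}}n\Big)=\tilde O\Big(\frac1n+\Delta_n^{\gamma+\rho}\Big).$$

Since $\Delta_n^{\gamma+\rho}\le r_n$, this completes the proof. ∎

**Theorem 2.** It suffices to construct an estimator with mean squared error at most $C_1r_n^2$ and expected cost at most $C_1n$. Indeed, abort it after $8C_1n$ labels. With probability at least $3/4$, it finishes and has error at most $\sqrt{8C_1}\,r_n$. The median of $\lceil8\log(1/\delta)\rceil$ independent copies has this accuracy with probability at least $1-\delta$. Rescaling $n$ gives the theorem.

*Case 1: $\gamma\le\beta$.* Draw $m=\lceil\sqrt n/r_n\rceil$ points from $\mathbb P_X$. At each, run Algorithm 3 with $t=1$ and $2^J\asymp\sqrt n$, and average the outputs. Here $1\le B\lesssim\sqrt n\,\varphi_n$, so $\int B\,d\mathbb P_X\lesssim\sqrt n\,r_n$ by Lemma 1. By Proposition 2, the bias is $\lesssim r_n$, the variance is $\lesssim\sqrt n\,r_n/m\le r_n^2$, and the expected cost is $\lesssim m\sqrt n\,r_n\lesssim n$.

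*Case 2: $\gamma>\beta$.* Write $\Delta=\Delta_n$. Take $\hat g$ from Proposition 3 with $q=2\gamma+3$, and let $\hat f$ be its classifier. Put

$$z(x)=1+|x_d-\hat g(\tilde x)|/\Delta .$$

Draw $m=\lceil\Delta^{-\rho-\gamma}\rceil$ points from $\mathbb P_X$, and keep each with probability $z^{-\gamma-2}$. At each kept point, run Algorithm 3 with $t=\lceil z\Delta^{-2\beta}\rceil$ and $J=\infty$. Return

$$\hat\pi=\mathbb P_X(\hat f=1)+\frac1m\sum_{x\text{ kept}}z(x)^{\gamma+2}\big(\hat y(x)-\hat f(x)\big).$$

Since $\mu>0$ almost surely, $\hat\pi$ is unbiased given the pilot. Its mean squared error is at most $m^{-1}\int V\,d\mathbb P_X$, and its expected cost after the pilot is $m\int K\,d\mathbb P_X$, where

$$V(x)=\mathbb E\big[z^{\gamma+2}(\hat y-\hat f)^2\big],\qquad K(x)=\mathbb E\big[z^{-\gamma-2}T\big].$$

Fix $x$, and let $a=|u(x)|/\Delta>0$ and $\hat a=|\hat g(\tilde x)-g^*(\tilde x)|/\Delta$. Then $\mathbb E(1+\hat a)^q\lesssim1$, and

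$$\frac{1+a}{1+\hat a}\le z\le(1+a)(1+\hat a),\qquad b=\sqrt t\,\mu(x)\ge2c\sqrt z\,a^\beta .$$

If $a\le1$, then $1/b\lesssim a^{-\beta}$. Proposition 2 gives $V\lesssim a^{-\beta}$ and $K\lesssim\Delta^{-2\beta}a^{-\beta}$.

If $a>1$, then $b\ge2c\sqrt z$. Given the pilot, Proposition 2 yields

$$z^{\gamma+2}\,\mathbb E(\hat y-f^*)^2\lesssim z^{-\gamma-1},\qquad z^{-\gamma-2}\,\mathbb ET\lesssim\Delta^{-2\beta}z^{-\gamma-1},$$

and $z^{-\gamma-1}\le((1+\hat a)/a)^{\gamma+1}$. Also, $\hat f(x)\ne f^*(x)$ forces $\hat a\ge a$, so

$$z^{\gamma+2}\,\mathbf 1\{\hat f\ne f^*\}\le(1+2\hat a)^{\gamma+2}(\hat a/a)^{\gamma+1}.$$

Averaging over the pilot gives $V\lesssim a^{-\gamma-1}$ and $K\lesssim\Delta^{-2\beta}a^{-\gamma-1}$.

By Assumption 3, and because $\gamma>\beta$,

$$\int\big(a^{-\beta}\mathbf 1_{a\le1}+a^{-\gamma-1}\mathbf 1_{a>1}\big)d\mathbb P_X\lesssim\Delta^\gamma\Big(\sum_{i\le0}2^{i(\gamma-\beta)}+\sum_{i>0}2^{-i}\Big)\lesssim\Delta^\gamma .$$

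The mean squared error is therefore $\lesssim\Delta^{2\gamma+\rho}=r_n^2$, and the expected cost is $\lesssim\Delta^{-\rho-2\beta}=n$. ∎

### A.5 Proof of Theorem 3

We use the method of two fuzzy hypotheses [14]. The boundary consists of many bumps, and the height of each bump is a sum of signs at decreasing scales.

**A threshold with $L$ scales.** Fix $a\in(0,1/4]$ with $a^\gamma\le1/4$. For $h\le1/8$, put $h_j=a^{j-1}h$. For $\sigma\in\{\pm1\}^L$, let

$$\theta_j=\sum_{i\le j}\sigma_ih_i,\qquad\theta=\theta_L,\qquad I_j=(\theta_{j-1}-4h_j,\ \theta_{j-1}+4h_j)\quad(1\le j\le L+1).$$

The interval $I_j$ depends only on $\sigma_{<j}=(\sigma_1,\dots,\sigma_{j-1})$. The two versions of $I_{j+1}$ given by $\sigma_j=\pm1$ are disjoint, and both lie within distance $2h_j$ of $\theta_{j-1}$. Moreover,

$$\tfrac23h_j\le\sigma_j(\theta-\theta_{j-1})\le\tfrac43h_j.\tag{3}$$

Let $\chi$ equal $1$ on $[-2,2]$, vanish outside $(-4,4)$, and be linear in between. Define

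$$w_\sigma(v)=v-\sum_{j=1}^L\sigma_jh_j\,\chi\Big(\frac{v-\theta_{j-1}}{h_j}\Big).$$

By (3), $w_\sigma(\theta)=0$. By the nesting of the intervals, at most one summand has nonzero slope at almost every $v$. The slope of $w_\sigma$ therefore lies in $[1/2,3/2]$.

**The problems.** Fix a smooth function $\phi$ with values in $[0,1]$, compactly supported in $(0,1)^{d-1}$ and equal to $1$ at the center. Divide $[0,1]^{d-1}$ into $N$ equal cubes, and let $\phi_k$ be the rescaled copy of $\phi$ on cube $k$. Give each cube a sign vector $\sigma^k$, with threshold $\theta^k$, and set

$$g^*=\tfrac12+\sum_k\theta^k\phi_k .$$

Since $|\theta^k|\le2h$, the usual scaling argument lets us take $N\asymp h^{-\rho}$ with $g^*\in\Sigma(\lambda,\alpha)$ for all signs, once $h$ is small.

Where $\phi_k(\tilde x)>0$, put $v(x)=(x_d-\frac12)/\phi_k(\tilde x)$ and $w(x)=\phi_k(\tilde x)\,w_{\sigma^k}(v(x))$. Elsewhere, put $w(x)=x_d-\frac12$. With the convention $\operatorname{sign}(0)=1$, define

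$$2\eta(x)-1=2c\operatorname{sign}(w(x))\,|2w(x)|^\beta .$$

On each vertical line, $w$ increases from $-1/2$ to $1/2$ with slope in $[1/2,3/2]$, and vanishes at $g^*$. So Assumptions 1 and 2 hold, as do the restrictions on $\eta$ stated in the theorem. Also $\mu\le1/2$ everywhere.

**The marginal.** We choose $\mathbb P_X$, independently of the signs, so that Assumption 3 holds and

$$\pi^*=\text{const}-\frac1N\sum_{k=1}^N\sum_{j=1}^L\omega_j\sigma^k_j,\qquad\omega_j\asymp h_j^\gamma .\tag{4}$$

If $\gamma=1$, the uniform marginal works, with $\omega_j=h_j\int\phi$.

For general $\gamma$, we place atoms above the center of each cube. For every $j\le L$ and every word $\sigma_{<j}$, put mass $h_j^\gamma/(4N)$ at height $\frac12+\theta_{j-1}$. Put the remaining mass at $(0,\dots,0,1)$, where $u=1/2$.

Given the signs $\sigma$ of a cube, its atoms split into $L$ groups. Group $j$ consists of the atom indexed by $\sigma_{<j}$ and all atoms whose index begins with $(\sigma_{<j},-\sigma_j)$. Its mass does not depend on $\sigma$, and we write it as $2\omega_j/N$. Since $a^\gamma\le1/4$, we have $h_j^\gamma/4\le2\omega_j\le h_j^\gamma/2$.

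By (3), group $j$ is at distance at least $2h_j/3$ from the boundary, and it lies below the boundary exactly when $\sigma_j=1$. This gives (4). For $\Delta<1/2$ it also gives

$$\mathbb P_X(|u|\le\Delta)\le\sum_{j:\,h_j\le3\Delta/2}h_j^\gamma/2\le(2\Delta)^\gamma .$$

For $\Delta\ge1/2$ the bound $(2\Delta)^\gamma$ is trivial, so Assumption 3 holds.

**Information in one cube.** Define

$$\Psi_j(\sigma)=\sum_{i=j}^L\sigma_ih_i^{-\beta}.$$

Fix a strategy, a cube $k$, and the signs of all the other cubes. Write $\sigma=\sigma^k$. Let $\mathcal F_t$ be generated by the strategy's internal randomness and the first $t$ labels, so that query $t$ is $\mathcal F_{t-1}$-measurable. Let

$$R_j=\{x:\phi_k(\tilde x)>0,\ v(x)\in I_j\},$$

and let $T_j(t)$ be the number of the first $t$ queries that fall in $R_j$.

We use two properties of the construction. Given $\sigma_{<j}$, the function $\eta$ does not depend on $\sigma_j,\dots,\sigma_L$ outside $R_j$. Inside $R_j$, (3) gives $|w|\le8h_j$, and so $\mu\le\frac12(16h_j)^\beta$.

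**Lemma 2.** *Let $C_*=750\cdot256^\beta$. Fix $j\le L+1$ and $\sigma_{<j}$, and let $\sigma_j,\dots,\sigma_L$ be independent uniform signs. For every stopping time $T\le n$,*

$$\mathbb E\Big[\mathbb E[\Psi_j\mid\mathcal F_T]^2\Big]\le C_*\,\mathbb E\,T_j(T).$$

The idea is that, while $\sigma_j$ is uncertain, a constant fraction of the queries in $R_j$ must miss $R_{j+1}$. This pays for the interaction between scales.

*Proof.* We use downward induction on $j$. The case $j=L+1$ is trivial, since $\Psi_{L+1}=0$. For $j\le L$, let

$$m_t=\mathbb E[\sigma_j\mid\mathcal F_t],\qquad G_t=\mathbb E[\Psi_{j+1}\mid\mathcal F_t,\sigma_j],\qquad\tau=T\wedge\inf\{t:|m_t|\ge1/5\}.$$

Put $\zeta=\sigma_j$ if $\tau<T$, and $\zeta=m_T$ otherwise. Then $|\zeta|\le5|m_\tau|$, and

$$\mathbb E[\Psi_j\mid\mathcal F_T]=\mathbb E[\zeta h_j^{-\beta}+G_T\mid\mathcal F_T].$$

The variable $\zeta$ is determined by $\mathcal F_\tau$ and $\sigma_j$. Optional stopping therefore gives $\mathbb E[\zeta G_T]=\mathbb E[\zeta G_\tau]$. By Jensen's inequality and $2xy\le2x^2+y^2/2$,

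$$\mathbb E\Big[\mathbb E[\Psi_j\mid\mathcal F_T]^2\Big]\le75\,h_j^{-2\beta}\,\mathbb Em_\tau^2+\tfrac12\mathbb EG_\tau^2+\mathbb EG_T^2.\tag{5}$$

Let $S_t=2Y_t-1$. Since $S_t$ takes only two values,

$$\mathbb E[(m_t-m_{t-1})^2\mid\mathcal F_{t-1}]=\frac{\operatorname{Cov}(\sigma_j,S_t\mid\mathcal F_{t-1})^2}{\operatorname{Var}(S_t\mid\mathcal F_{t-1})}.$$

The denominator is at least $3/4$. The covariance equals that of $\sigma_j$ with $2\eta(X_t)-1$. It vanishes if $X_t\notin R_j$, and is otherwise at most $\frac12(16h_j)^\beta$ in absolute value. Summing the increments gives

$$\mathbb Em_\tau^2\le256^\beta h_j^{2\beta}\,\mathbb ET_j(\tau).$$

The induction hypothesis, applied conditionally on $\sigma_j$, gives

$$\mathbb EG_\tau^2\le C_*\mathbb ET_{j+1}(\tau),\qquad \mathbb EG_T^2\le C_*\mathbb ET_{j+1}(T).$$

On $\{t\le\tau\}$, each value of $\sigma_j$ has probability at most $3/5$ given $\mathcal F_{t-1}$. The two versions of $R_{j+1}$ are disjoint subsets of $R_j$. Hence

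$$\mathbb ET_{j+1}(\tau)\le\tfrac35\,\mathbb ET_j(\tau),\qquad T_{j+1}(T)\le T_{j+1}(\tau)+T_j(T)-T_j(\tau).$$

The right side of (5) is therefore at most

$$\Big(75\cdot256^\beta+\tfrac9{10}C_*\Big)\mathbb ET_j(\tau)+C_*\,\mathbb E\big[T_j(T)-T_j(\tau)\big]=C_*\,\mathbb ET_j(T).\qquad∎$$

**Two priors.** Let $s=(8C_*n)^{-1/2}$, and suppose that

$$s\sum_{j\le L}h_j^{-\beta}\le\tfrac12 .\tag{6}$$

Under $\mathbb P_0$, all signs are independent and uniform. Under $\mathbb P_1$, they have density $\prod_k(1+s\Psi_1(\sigma^k))$ with respect to $\mathbb P_0$. We may assume that the strategy uses exactly $n$ labels.

The likelihood of the labels factorizes over the cubes, so the $\sigma^k$ are independent given $\mathcal F_n$ under $\mathbb P_0$. The likelihood ratio on $\mathcal F_n$ is thus $\prod_k(1+s\bar\Psi_k)$, where $\bar\Psi_k=\mathbb E_0[\Psi_1(\sigma^k)\mid\mathcal F_n]$.

Condition on the other cubes, and apply Jensen's inequality and Lemma 2. This bounds $\mathbb E_0\bar\Psi_k^2$ by $C_*$ times the expected number of queries above cube $k$. We have $\mathbb E_0\bar\Psi_k=0$, and $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$. Hence the two laws of the observations satisfy

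$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le s^2\sum_k\mathbb E_0\bar\Psi_k^2\le s^2C_*n=\tfrac18 .$$

By Pinsker's inequality, their total variation distance is at most $1/4$.

**Separation.** We have $\mathbb E_1\sigma_j^k=sh_j^{-\beta}$. By (4), the two prior means of $\pi^*$ differ by

$$\Gamma=s\sum_{j\le L}\omega_jh_j^{-\beta}\asymp n^{-1/2}\sum_{j\le L}h_j^{\gamma-\beta}.$$

Under either prior the cubes are independent, so the standard deviation of $\pi^*$ is $\lesssim h^\gamma/\sqrt N\asymp h^{\gamma+\rho/2}$. Its ratio to $\Gamma$ is $\lesssim(nh^{\rho+2\beta})^{1/2}$. Take $h=c_1\Delta_n$, with $c_1$ so small that this ratio is at most $1/12$. By Chebyshev's inequality, $\pi^*$ is within $\Gamma/4$ of its prior mean with probability at least $7/8$.

Consider the test that selects the prior mean nearest to $\hat\pi$. Its two error probabilities sum to at least $3/4$. Therefore

$$2\sup\mathbb P\big(|\hat\pi-\pi^*|\ge\Gamma/4\big)+\tfrac14\ge\tfrac34 .$$

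It remains to choose $L$. Condition (6) holds with $L=1$ for large $n$, because $sh^{-\beta}\asymp\Delta_n^{\rho/2}\to0$. If $\gamma>\beta$, we take $L=1$, and then $\Gamma\asymp n^{-1/2}\Delta_n^{\gamma-\beta}=r_n$.

If $\gamma\le\beta$, then $\beta>0$, and we take the largest $L$ that satisfies (6). Then $h_L\asymp n^{-1/(2\beta)}$. This is polynomially smaller than $h_1$, so $L\asymp\log n$. Hence $\Gamma\asymp n^{-1/2}\log n$ if $\gamma=\beta$, and $\Gamma\asymp n^{-\gamma/(2\beta)}$ if $\gamma<\beta$. ∎

### A.6 Proof of Theorem 4

**Lower bound.** We match moments, as in [11]; see [15] for a related obstruction to non-adaptive sampling of bandit arms. Use the boundaries and the marginal of Section A.5, with $L=1$ and

$$h=n^{-(1+\varepsilon)/(\gamma+\rho+2\beta)}.$$

The regions $E_k=\{-h\phi_k(\tilde x)\le x_d-\frac12<h\phi_k(\tilde x)\}$ have a common mass $p\asymp h^{\gamma+\rho}$.

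Let $b=2c(2h)^\beta$. Given numbers $V_k$ with $1\le|V_k|\le2$, set $2\eta-1=-bV_k$ on $E_k$, and $\eta=\mathbf 1\{x_d\ge1/2\}$ elsewhere. This problem belongs to the class. Its boundary is $\frac12+h\sum_k\operatorname{sign}(V_k)\phi_k$, and

$$\pi^*=\pi_0+p\,\#\{k:V_k<0\}$$

for a constant $\pi_0$.

Fix an integer $q>2(1+\varepsilon)/\varepsilon$ and distinct points $v_1,\dots,v_q\in[1,2]$. By Lagrange interpolation, there is a signed measure $\delta_{-1}-\sum_ia_i\delta_{v_i}$ that annihilates all polynomials of degree below $q$. Its positive and negative parts have the same mass. Normalize them to probability measures $\Pi_1$ and $\Pi_0$. These have equal moments of all orders below $q$. The measure $\Pi_0$ is carried by $[1,2]$, whereas $\Pi_1(\{-1\})=c_q>0$.

Draw the $V_k$ independently from $\Pi_0$ or from $\Pi_1$. In the first case, $\pi^*=\pi_0$. In the second, $\pi^*\ge\pi_0+c_qpN/2$ with probability tending to one.

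Condition on the sample points, and let $n_k$ of them fall in $E_k$. Their labels $S_i=2Y_i-1$ have density

$$\sum_{I\subset\{1,\dots,n_k\}}(-b)^{|I|}\,\mathbb E\big[V_k^{|I|}\big]\prod_{i\in I}S_i$$

with respect to uniform signs. The terms with $|I|<q$ agree under the two priors. By Cauchy–Schwarz and Parseval's identity, the squared total variation distance between the two laws is at most $\sum_{i\ge q}\binom{n_k}{i}(2b)^{2i}$.

Different regions are independent given the sample points. Also $\mathbb E\binom{n_k}i\le(np)^i/i!$ and $4b^2np\asymp n^{-\varepsilon}$. The total variation distance between the two laws of the whole sample is therefore at most

$$N\Big(\sum_{i\ge q}\frac{(4b^2np)^i}{i!}\Big)^{1/2}=O\big(n^{1+\varepsilon-q\varepsilon/2}\big)\to0 .$$

So under one of the two priors, any estimator errs by at least $c_qpN/4$ with probability at least $\frac12-o(1)$. Finally, $pN\asymp n^{-\vartheta(1+\varepsilon)}$ and $\vartheta<1$, so this error exceeds $n^{-\vartheta-\varepsilon}$ for large $n$.

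**Upper bound.** We use pairwise tests on a net, in the manner of [2]. Let $h=Cn^{-1/(\gamma+\rho+2\beta)}$. The class $\Sigma(\lambda,\alpha)$ has an $h$-net in sup-norm of log-cardinality $\lesssim h^{-\rho}$ [7]. Keep only the elements $g$ with $\mathbb P_X(|x_d-g(\tilde x)|\le h)\le C_0(2h)^\gamma$. By Assumption 3, some $g_0$ with $\|g_0-g^*\|_\infty\le h$ is kept.

Let $R(g,g')=\{g(\tilde x)+h<x_d<g'(\tilde x)-h\}$, and call this set *heavy* if its mass is at least $2C_0h^\gamma$. Accept $g$ if, as $g'$ ranges over the net, the sum of the $2Y_i-1$ is positive on every heavy $R(g,g')$ and negative on every heavy $R(g',g)$. Let $\hat g$ be any accepted element, or an arbitrary element if none is accepted, and let $\hat f$ be its classifier.

On a heavy set $R=R(g_0,g')$ we have $u>0$, and $u>h$ on at least half of its mass. So $(2Y-1)\mathbf 1_R(X)$ has mean at least $ch^\beta\,\mathbb P_X(R)$ and second moment $\mathbb P_X(R)$. By Bernstein's inequality, the sum fails to be positive with probability at most $\exp(-c'nh^{2\beta+\gamma})$. The sets $R(g',g_0)$ are handled in the same way. For $C$ large, a union bound shows that $g_0$ is accepted with probability at least $1-\exp(-h^{-\rho})$.

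If both $g_0$ and $\hat g$ are accepted, then neither $R(g_0,\hat g)$ nor $R(\hat g,g_0)$ is heavy, since the corresponding sum would have to take both signs. The set $\{\hat f\ne f^*\}$ is covered by these two sets and the bands of half-width $h$ around $g_0$ and $\hat g$. Its mass is therefore $\lesssim h^\gamma\asymp n^{-\vartheta}$. ∎
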